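# Sharp lower bounds for nonadaptive methods for minimum-norm solutions of monotone variational inequalities with unknown Lipschitz constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularized projection method finds the minimum-norm solution $x^*$ of every solvable Lipschitz monotone variational inequality in a Hilbert space, with parameters independent of the Lipschitz constant $L$. We determine the cost of this independence for all methods built from operator evaluations, projections and linear combinations with prescribed coefficients. Let $W\ge1$ be nondecreasing and superpolynomial, with $\log W$ eventually convex in $\log L$. Such a method can converge on all problems, with errors always $O(W(L)\|x^*\|)$, if and only if $\int_1^\infty L^{-2}\log W(L)\,dL=\infty$. Necessity persists if the method may measure finitely many inner products. The best residual bound $\rho_nW(L)\|x^*\|$ after $n$ evaluations has $1/\rho_n\asymp\int_1^\infty L^{-2}\min\{\log W(L),n\}\,dL$. For $W(L)=e^L$ we prove $\rho_n\sim\pi/\log n$, and the regularized projection method comes arbitrarily close to this constant. For smooth convex minimization, including least squares and split feasibility, the exponent $2$ in the criterion becomes $3/2$.

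**MSC:** Primary 47J20; 65K15; secondary 41A17; 90C60

**Keywords:** monotone variational inequality; minimum-norm solution; unknown Lipschitz constant; lower bound; logarithmic integral

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $A:C\to H$ is monotone and $L$-Lipschitz. We assume that the variational inequality

$$x\in C,\qquad \langle Ax,y-x\rangle\ge0\quad\text{for all }y\in C \tag{1.1}$$

is solvable, and we write $x^*$ for its solution of least norm.

In 1974, Bakushinskii and Polyak [1] and Bruck [2] introduced iterative regularization. Its projected form is

$$x_n=P_C\big[(1-\alpha_n)x_{n-1}-\beta_nAx_{n-1}\big]. \tag{1.2}$$

Zhou, Zhou and Wang [3, Theorem 3.3] proved that $x_n\to x^*$ when $\alpha_n,\beta_n\in(0,1]$ satisfy

$$\alpha_n\to0,\quad \sum\alpha_n=\infty,\quad \frac{\alpha_n}{\beta_n}\to0,\quad\frac{\beta_n^2}{\alpha_n}\to0,\quad\frac{|\alpha_n-\alpha_{n-1}|+|\beta_n-\beta_{n-1}|}{\alpha_n^2}\to0. \tag{1.3}$$

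Since $L$ does not occur in (1.3), they recommend (1.2) for problems where $L$ is unknown [3, Remarks 3.1 and 4.1].

When $L$ is known, anchored extragradient methods have residual $O(L\|x^*\|/n)$, and this order is optimal [4–6]. Recently Cai and Zheng [7] and Chen [8] obtained the order $n^{-1/2}$ for iterations of type (1.2), again with steps depending on $L$. Diakonikolas [9] obtained nearly optimal rates without knowing $L$, by testing an estimate of it throughout the run.

For steps prescribed without reference to $L$, constants exponential in $L$ appear in the upper bounds of Bach and Moulines [10]. Yang *et al.* [11] showed that such a dependence is unavoidable for gradient descent with steps $\eta/\sqrt n$ on smooth objectives. These results concern particular methods and schedules.

**Questions**

1. How small can the transient errors of a convergent method be if its coefficients do not depend on the problem?
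2. Which rates are compatible with a given dependence on $L$, and can a more elaborate method beat (1.2)?

We answer both questions under regularity assumptions on the dependence on $L$. Under (1.3), the worst-case error amplification exceeds $e^{KL}$ for every $K$ and all large $L$. Other parameters reduce it to $O(e^{L/\log L})$. No convergent method with prescribed coefficients achieves $O(e^{L/(\log L)^{1+\varepsilon}})$, even after a finite calibration phase. For residual bounds proportional to $\exp(L^\gamma)$, the optimal rate has order $n^{-(1-1/\gamma)}$ when $\gamma>1$, and it is asymptotic to $\pi/\log n$ when $\gamma=1$. Iteration (1.2) attains the optimal order for $1\le\gamma<2$.

Several tools are borrowed. The reduction of methods with prescribed coefficients to polynomials is standard; see [12]. The logarithmic integral and the normal family argument come from Bernstein's weighted approximation problem [13, 14]. Lemma 2.4 is a local form of the weighted Markov–Bernstein inequalities of [15, 16]. Our contributions are the resulting lower bounds for iterative methods, including finite calibration and the sharp constant, and the matching upper bounds for nonlinear constrained problems.

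## 2 Preliminaries

Let $\mathcal P_L$ be the class of all problems (1.1) as above. Put $R=\|x^*\|$ and define the residual $r(x)=\operatorname{dist}(0,Ax+N_C(x))$, where $N_C$ is the normal cone.

A *method* starts with the vector $0$ and executes a sequence of instructions. Each instruction forms a real linear combination of earlier vectors, applies $P_C$ to one of them, or applies $A$ to one that lies in $C$. Some of the vectors in $C$ are designated as outputs $x_1,x_2,\dots$. Memory is unrestricted.

- A method is *nonadaptive* if its instructions are the same for all problems.
- It is *eventually nonadaptive* if it may also ask for inner products of earlier vectors, finitely often on each problem, and its instructions are determined by the answers.
- It is *convergent* if $x_n\to x^*$ in norm on every problem in $\bigcup_L\mathcal P_L$.

The *overshoot* $M(L)$ is the least $M\in[1,\infty]$ such that $\|x_n-x^*\|\le MR$ for all $n$ and all problems in $\mathcal P_L$. It is nondecreasing in $L$.

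A *weight* is a nondecreasing function $W:[0,\infty)\to[1,\infty)$. It is *regular* if it grows faster than every power and $\log W(e^s)$ is convex for large $s$. Set

$$I_n=I_n(W)=\int_1^\infty\frac{\min\{\log W(L),n\}}{L^2}\,dL,\qquad 1\le n\le\infty .$$

Then $I_n$ is nondecreasing with limit $I_\infty$, and $I_n/n$ is nonincreasing with limit $0$.

Let $\rho_n(W)$ be the infimum of the numbers $\rho>0$ for which some nonadaptive method, using at most $n$ evaluations of $A$, produces an output $x$ with

$$r(x)\le\rho\,W(L)R\quad\text{for all }L>0\text{ and all problems in }\mathcal P_L. \tag{2.1}$$

Consider $H=C=\mathbb C\cong\mathbb R^2$ and $Ax=z(x-1)$, where $z\ne0$ and $\operatorname{Re}z\ge0$. This problem lies in $\mathcal P_{|z|}$ and has $x^*=1$. By induction, every vector generated with $n$ evaluations equals $1-p(z)$, where $p$ is a real polynomial of degree at most $n$ with $p(0)=1$. Thus (2.1) yields a polynomial $q(z)=zp(z)/\rho$ with

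$$\deg q\le n+1,\quad q(0)=0,\quad q'(0)=1/\rho,\quad |q(z)|\le W(|z|)\ \text{ for }\operatorname{Re}z\ge0. \tag{2.2}$$

**Lemma 2.1** (see [17, 18])

(i) *If $\deg q\le N$ and $|q|\le1$ on $[-\Lambda,\Lambda]$, then $|q(\omega)|\le(2|\omega|/\Lambda)^N$ for real $\omega$ with $|\omega|\ge\Lambda$.*

(ii) *A monic polynomial of degree $n$ has maximum modulus at least $(L/4)^n$ on $[0,L]$.*

(iii) *If $G$ is entire and $|G(\zeta)|\le e^{\sigma|\operatorname{Re}\zeta|}$ for all $\zeta$, then $|G'(0)|\le\sigma$.*

**Lemma 2.2** (see [19, Theorem 1.5.6 and Proposition 1.5.9a]) *Let $Q\ge0$ be nondecreasing and regularly varying of index $\gamma$, that is, $Q(uL)/Q(L)\to u^\gamma$ as $L\to\infty$ for each $u>0$. For every $\eta>0$,*
$$Q(uL)\le2\max\{u^{\gamma-\eta},u^{\gamma+\eta}\}Q(L)$$
*whenever $L$ and $uL$ are large enough. If $\gamma=1$, then $Q(L)/L=o\big(\int_1^LQ(s)s^{-2}ds\big)$.*

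**Lemma 2.3** *Let $Q\ge0$ be nondecreasing, and let $q$ be a polynomial with $\log|q(i\omega)|\le Q(|\omega|)$ for all real $\omega$. If $\delta>0$, $0<\theta<1$ and $|z|\le\theta\delta$, then*

$$\log|q(z)|\le Q(\delta)+\frac{2|\operatorname{Re}z|}{\pi(1-\theta)^2}\int_\delta^\infty\frac{Q(\omega)}{\omega^2}\,d\omega .$$

*Proof* The case $\operatorname{Re}z=0$ is immediate. Otherwise use the Poisson inequality

$$\log|q(z)|\le\frac{|\operatorname{Re}z|}{\pi}\int_{\mathbb R}\frac{\log|q(i\omega)|}{|i\omega-z|^2}\,d\omega .$$

The kernel has mass one, so the range $|\omega|\le\delta$ contributes at most $Q(\delta)$. Elsewhere $|i\omega-z|\ge(1-\theta)|\omega|$. □

**Lemma 2.4** *Let $W$ be a weight, $N\ge\log W(2)$ a positive integer, and $\Lambda_N=\sup\{L:\log W(L)\le N\}\in[2,\infty]$. Suppose that $\deg q\le N$ and $|q(i\omega)|\le W(|\omega|)$ for all real $\omega$. Then Lemma 2.3 applies with a function $Q_N$ that equals $\log W$ on $[0,1]$ and satisfies*

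$$\int_1^\infty\frac{Q_N(\omega)}{\omega^2}\,d\omega\le I_N+\frac{2N}{\Lambda_N}\le3I_N .$$

*Moreover, $|q'(0)|\le eW(1)(2+8I_N)$.*

*Proof* Let $Q_N=\log W$ on $[0,\Lambda_N)$, and let $Q_N(\omega)=N+N\log(2\omega/\Lambda_N)$ for $\omega\ge\Lambda_N$. This is a valid majorant by Lemma 2.1(i). The integral equals $I_N+(1+\log2)N/\Lambda_N$, and $N/\Lambda_N\le I_N$.

With $\delta=1$ and $\theta=1/2$, Lemma 2.3 gives $|q|\le eW(1)$ on the circle $|z|=1/(2+8I_N)$. Cauchy's estimate finishes the proof. □

**Lemma 2.5** *For a regular weight $W$ there is a nonincreasing null sequence $b_k\in(0,1]$ with the following property. For each integer $j\ge1$ there is $\kappa_j>0$ such that, for all $L$ and $n$,*

$$\prod_{k\ge1}\max\{1,b_{jk}L\}^j\le W(L),\qquad\sum_{k\le n}b_{jk}\ge\kappa_jI_n .$$

*Proof* Choose $s_0\ge0$ so that $\varphi(s)=\log W(e^s)$ is convex on a neighbourhood of $[s_0,\infty)$. Its right derivative $\varphi'$ is nonnegative, nondecreasing and unbounded there. Put $s_k=\inf\{s\ge s_0:\varphi'(s)\ge k\}$ and $b_k=e^{-s_k}$.

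The function $\Phi(L)=\sum_k\log^+(b_kL)$ vanishes for $L\le e^{s_0}$ and equals $\int_{s_0}^{\log L}\lfloor\varphi'\rfloor\,ds$ beyond. Hence $\Phi\le\log W$. This gives the first inequality, because $b_k$ is nonincreasing.

Also $\log W(L)\le\Phi(L)+\log L+\varphi(s_0)$ for $L\ge1$. Only the first $n$ terms of $\Phi$ matter for $L\le1/b_n$, and $\int_1^\infty L^{-2}\log^+(b_kL)\,dL=b_k$. Therefore

$$I_n\le\sum_{k\le n}b_k+nb_n+O(1)\le2\sum_{k\le n}b_k+O(1)\le2j\sum_{k\le n}b_{jk}+O(1).$$

The last sum is at least $b_j>0$, so the additive constant can be absorbed. □

The upper bounds of Section 3 use iterations of one common form. Given $t_0\ge0$, steps $\beta_n>0$ and points $y_n\in C$, let $x_0=P_C0$ and

$$t_n=t_{n-1}+\beta_n,\qquad\alpha_n=\beta_n/t_n,\qquad x_n=P_C\big[(1-\alpha_n)x_{n-1}-\beta_nAy_n\big]. \tag{2.3}$$

Note that $\|x_0\|\le R$ and $\|x_0-x^*\|\le R$. Put $v_0=0$, and define $u_n,d_n,v_n,V_n$ by

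$$x_n=(1-\alpha_n)x_{n-1}-\alpha_nu_n,\qquad d_n=t_n(Ax_n-Ay_n),$$
$$v_n=u_n+d_n,\qquad V_n=\|v_n\|^2+2\langle v_n,x_n\rangle .$$

For $n\ge1$ we have $u_n\in t_nAy_n+N_C(x_n)$ and $v_n\in t_nAx_n+N_C(x_n)$. In particular $r(x_n)\le\|v_n\|/t_n$. The potential $V_n$ is of the kind used in [4–6, 9].

**Lemma 2.6** *The iteration (2.3) has the following properties.*

(i) *If $n\ge2$ and $h\in H$ satisfies $\langle h/t_n-v_{n-1}/t_{n-1},x_n-x_{n-1}\rangle\ge0$, then*
$$\|h\|^2+2\langle h,x_n\rangle\le V_{n-1}+\|h-u_n\|^2-\|u_n-v_{n-1}\|^2 .$$

(ii) *$V_n\ge-R^2$ and $\|v_n\|\le R+\sqrt{R^2+V_n}$.*

(iii) *$\|x_n-x^*\|\le\max\{\|x_{n-1}-x^*\|,\,R+\|d_n\|\}$.*

(iv) *If $t_n\to\infty$, $\sup V_n<\infty$ and $d_n\to0$, then $x_n\to x^*$.*

*Proof* Whenever $t_{n-1}>0$,

$$x_{n-1}-x_n=\frac{\beta_n}{t_n}(x_{n-1}+u_n)=\frac{\beta_n}{t_{n-1}}(x_n+u_n). \tag{2.4}$$

So the hypothesis of (i) reads $\langle h,x_n+u_n\rangle\le\langle v_{n-1},x_{n-1}+u_n\rangle$. Completing squares gives (i).

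Monotonicity gives $\langle v_n,x_n-x^*\rangle\ge0$. Hence $\|v_n+x^*\|^2\le V_n+R^2$, which proves (ii).

Put $e_n=x_n-x^*$. Then $e_n=(1-\alpha_n)e_{n-1}+\alpha_n(d_n-x^*)-\alpha_nv_n$, so

$$\|e_n\|^2\le(1-\alpha_n)\|e_{n-1}\|\|e_n\|+\alpha_n\langle d_n-x^*,e_n\rangle .$$

This implies (iii), and also

$$\|e_n\|^2\le(1-\alpha_n)\|e_{n-1}\|^2+\alpha_n\sigma_n,\qquad \sigma_n=2\langle d_n-x^*,e_n\rangle. \tag{2.5}$$

Under the hypotheses of (iv), the sequences $x_n$ and $v_n$ are bounded. For $y\in C$,
$$\langle Ay,y-x_n\rangle\ge\langle v_n,y-x_n\rangle/t_n\to0 .$$
By Minty's lemma [3, Lemma 2.1], every weak cluster point of $x_n$ solves (1.1). Since $x^*$ is the projection of $0$ onto the solution set, $\limsup\sigma_n\le0$. Multiplying (2.5) by $t_n$ and summing gives $t_n\|e_n\|^2\le t_0R^2+\sum_{k\le n}\beta_k\sigma_k$. Thus $e_n\to0$. □

## 3 Main results

We begin with the lower bound on the overshoot.

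**Theorem 3.1** *The overshoot of every convergent, eventually nonadaptive method satisfies*

$$\int_1^\infty\frac{\log M(L)}{L^2}\,dL=\infty .$$

*Proof* Let $\mu$ be a probability measure on $(0,L]$. Regard $H=C=L^2(\mu;\mathbb C)$ as a real Hilbert space, and put $(Ax)(t)=it(x(t)-1)$. This problem lies in $\mathcal P_L$, with $x^*=1$ and $R=1$. Every generated vector is $1-p(it)$ for a real polynomial $p$ with $p(0)=1$. An inner product of two such vectors depends on $\mu$ only through finitely many moments.

Run the method with Lebesgue measure $\mu_0$ on $(0,1]$, and let $1-p_n(it)$ be its outputs. It asks finitely many questions, so the answers involve only moments of order at most some $m$.

Let $\phi_0,\dots,\phi_m$ be the orthonormal polynomials of $\mu_0$. For $\omega>0$ put $\bar\omega=\max\{1,\omega\}$ and $k_\omega=\sum_{j\le m}\phi_j(\omega)\phi_j$. There is $K\ge1$, independent of $\omega$, with $|k_\omega|\le K\bar\omega^m$ on $[0,1]$. Define

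$$\mu_\omega=(1-\varepsilon_\omega k_\omega)\mu_0+\varepsilon_\omega\delta_\omega,\qquad\varepsilon_\omega=1/(K\bar\omega^m).$$

For polynomials $u$ of degree at most $m$ we have $\int uk_\omega\,d\mu_0=u(\omega)$. So $\mu_\omega$ is a probability measure on $(0,\bar\omega]$ with the same moments as $\mu_0$ up to order $m$.

On $\mu_\omega$ the method therefore receives the same answers and produces the same polynomials $p_n$. The atom gives $\varepsilon_\omega|p_n(i\omega)|^2\le\|x_n-x^*\|^2$. Consequently, for all $\omega>0$,

$$p_n(i\omega)\to0,\qquad|p_n(\pm i\omega)|\le(K\bar\omega^m)^{1/2}M(\bar\omega).$$

Suppose that the integral in the theorem is finite. Then $M$ is finite everywhere, and Lemma 2.3 shows that the $p_n$ are uniformly bounded on every disc. By Montel's theorem, a subsequence converges to an entire function. This function vanishes on the positive imaginary axis and equals $1$ at the origin, which is impossible. □

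For the converse we use (2.3) with

$$t_0=0,\qquad y_n=P_C\big[(1-\alpha_n)x_{n-1}-\alpha_nv_{n-1}\big]. \tag{3.1}$$

This is a projected, variable-step form of the fast extragradient method [5, 6]. It is nonadaptive, and $x_n$ requires $2n-1$ evaluations. The point of the analysis is to control the initial steps, which are too long for the unknown $L$.

**Theorem 3.2** *Let $W$ be a regular weight.*

(i) *A convergent nonadaptive method with $M(L)=O(W(L))$ exists if and only if $I_\infty(W)=\infty$.*

(ii) *$\rho_n(W)\asymp1/I_n(W)$ for $n\ge1$, with constants depending only on $W$.*

*A single choice of steps in (2.3), (3.1) gives both upper bounds.*

*Proof* Necessity in (i) follows from Theorem 3.1. The lower bound in (ii) follows from (2.2) and Lemma 2.4 with $N=\max\{n+1,\lceil\log W(2)\rceil\}$, since $I_N\le(N/n)I_n$ and $I_n\ge I_1>0$.

Now let $\beta_n$ be any positive nonincreasing null sequence, and fix a problem in $\mathcal P_L$. Write $\lambda_n=L\beta_n$ and $Z_n=\max\{R,\|x_n\|,\|v_n\|\}$. Since $x_n\in C$, we have $\|x_n-y_n\|\le\alpha_n\|u_n-v_{n-1}\|$. Hence

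$$\|d_n\|\le\lambda_n\|u_n-v_{n-1}\|. \tag{3.2}$$

*Long steps.* For $n\ge2$ we have $\|y_n-x_{n-1}\|\le2\alpha_nZ_{n-1}$ and $\beta_n/t_{n-1}\le2\alpha_n$. Compare (2.3) with the identity
$$x_{n-1}=P_C\big[x_{n-1}+\beta_n(v_{n-1}/t_{n-1}-Ax_{n-1})\big].$$
This gives $\|x_n-x_{n-1}\|\le\alpha_n(3+2\lambda_n)Z_{n-1}$, and so $\|u_n\|\le(4+2\lambda_n)Z_{n-1}$.

The last bound also holds for $n=1$. Indeed, $u_1=-x_1$, and comparison with $x^*=P_C[x^*-\beta_1Ax^*]$ gives $\|x_1-x^*\|\le(1+\lambda_1)R$. Together with (3.2), we obtain

$$Z_n\le4(1+\lambda_n)^2Z_{n-1}\qquad(n\ge1).$$

Let $m$ be the last index with $\lambda_m>1/2$, or let $m=1$ if there is none. The factor above is at most $(6\lambda_n)^2$ if $\lambda_n>1/2$, and at most $9$ otherwise. Thus for $n\le m$,

$$Z_n\le Z:=9R\prod_{k\ge1}\max\{1,6L\beta_k\}^2 .$$

*Short steps.* For $n>m$, Lemma 2.6(i) with $h=v_n$ and (3.2) give

$$V_n\le V_{n-1}-\tfrac34\|u_n-v_{n-1}\|^2 .$$

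Hence $-R^2\le V_n\le V_m\le3Z^2$ and $\|u_n-v_{n-1}\|\le3Z$. In particular $\|d_n\|\le3\lambda_nZ\to0$. Lemma 2.6 now gives

$$\|x_n-x^*\|\le3Z,\qquad r(x_n)\le3Z/t_n\qquad(n\ge1), \tag{3.3}$$

and $x_n\to x^*$ if $t_n\to\infty$.

Finally take $\beta_k=b_{2k}/6$, with $b_k$ from Lemma 2.5. Then $Z\le9W(L)R$ and $t_n\ge\kappa_2I_n/6$. This proves sufficiency in (i). The output $x_{\lceil n/2\rceil}$ gives the upper bound in (ii). □

It follows that the optimal order $1/n$ is lost, even if the constant may depend arbitrarily on the problem.

**Corollary 3.3** *Consider nonadaptive methods whose $n$th output $x_n$ uses at most $n$ evaluations. For each of them there is an affine problem with $\sup_nn\,r(x_n)=\infty$. On the other hand, if $\varepsilon_n>0$ and $n\varepsilon_n\to\infty$, then one of them has $r(x_n)=O(\varepsilon_n)$ on every problem.*

*Proof* On $H=C=L^2([0,L];\mathbb C)$, take $(Ax)(t)=it(x(t)-x^*(t))$. Then $r(x_n)=\|q_n(it)x^*\|$, where $q_n$ is a real polynomial independent of $L$ and $x^*$, with $\deg q_n\le n+1$ and $q_n'(0)=1$.

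Suppose that $n\,r(x_n)$ is always bounded. By the uniform boundedness principle,
$$W(L)=1+\sup_n\max_{|\omega|\le L}n|q_n(i\omega)|$$
is finite, and so it is a weight. For large $n$, Lemma 2.4 applied to $nq_n$ gives $n\le eW(1)(2+8I_{n+1})=o(n)$. This is a contradiction.

For the second claim, take $\beta_k=\sup_{j\ge k}1/(j\varepsilon_j)$ in (2.3), (3.1), and use iterate number $\lceil n/2\rceil$ as the $n$th output. Then $t_{\lceil n/2\rceil}\ge1/(2\varepsilon_n)$, and (3.3) applies. □

Next we show that, for regularly varying weights near the threshold, the extragradient step is unnecessary.

**Theorem 3.4** *Let $W$ be a weight with $I_\infty(W)=\infty$ such that $\log W$ is regularly varying of index $\gamma\in[1,2)$. Let $\varepsilon>0$. There are $\alpha_n,\beta_n\in(0,1)$ and $n_0$, depending only on $W$ and $\varepsilon$, such that (1.2) with $x_0=P_C0$ is convergent, has $M(L)\le(1+\varepsilon)W(L)$, and satisfies*

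$$r(x_n)\le\Big(\frac{\pi}{\sin(\pi\gamma/2)}+\varepsilon\Big)\frac{W(L)R}{I_n}$$

*for all $n\ge n_0$, all $L>0$ and all problems in $\mathcal P_L$.*

*Proof* First let $b_n\in(0,1]$ be any sequence with $\sum b_n=\infty$ and $S=\sum b_n^2<\infty$. Put $t_0=b_1/2$, and define $t_n>t_{n-1}$ by $t_n(t_n-t_{n-1})=b_nt_{n-1}$. Use (2.3) with $\beta_n=t_n-t_{n-1}$ and $y_n=x_{n-1}$, which is (1.2).

Then $\alpha_1=1/2$ and $\beta_n=(1-\alpha_n)b_n$. Since $0\le b_n-\beta_n\le b_n^2/t_0$,

$$t_n=\sum_{k\le n}b_k+O(1). \tag{3.4}$$

Write $m_n=(1+L^2b_n^2)^{1/2}$, $\Pi_n=m_1\cdots m_n$ and $\Pi(L)=\lim\Pi_n$. Comparison with $x^*=P_C[x^*-\beta_nAx^*]$ and monotonicity give

$$\|x_n-x^*\|\le(1-\alpha_n)m_n\|x_{n-1}-x^*\|+\alpha_nR .$$

Thus $\|x_n-x^*\|\le\Pi_nR$ and $\|x_n\|\le2\Pi_nR$.

Let $U_n=\|x_n+u_n\|^2-\|x_n\|^2$. We claim that $U_n\le V_{n-1}$. For $n\ge2$ this follows from Lemma 2.6(i) with $h=u_n$, because
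$$u_n/t_n-v_{n-1}/t_{n-1}\in N_C(x_n)-N_C(x_{n-1}).$$
For $n=1$ we have $U_1=\|x_0-x_1\|^2-\|x_1\|^2\le0=V_0$.

By (2.4), $x_{n-1}-x_n=(b_n/t_n)(x_n+u_n)$. Hence $\langle d_n,x_n+u_n\rangle\le0$ and $\|d_n\|\le Lb_n\|x_n+u_n\|$. It follows that

$$V_n\le U_n+L^2b_n^2(U_n+\|x_n\|^2)\le m_n^2V_{n-1}+4L^2b_n^2\Pi_n^2R^2 .$$

Dividing by $\Pi_n^2$ and summing yields $V_n\le4L^2S\,\Pi_n^2R^2$. So $x_n+u_n$ is bounded and $d_n\to0$. Lemma 2.6 shows that $x_n\to x^*$ and

$$r(x_n)\le\frac{2R}{t_n}\Omega(L),\qquad M(L)\le\Omega(L),\qquad\text{where }\ \Omega(L)=\Pi(L)\sqrt{1+2SL^2}. \tag{3.5}$$

It remains to choose $b_n$. Write $Q=\log W$, fix $0<c<\frac2\pi\sin\frac{\pi\gamma}2$, and put $1/b_k=\inf\{s\ge1:cQ(s)\ge k\}$. For almost every $s\ge1$, the number of $k$ with $1/b_k\le s$ is $\lfloor cQ(s)\rfloor$. Therefore

$$\sum_{k\le n}b_k=\int_1^\infty\frac{\min\{\lfloor cQ(s)\rfloor,n\}}{s^2}\,ds\ge cI_n-1 .$$

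By Lemma 2.2 and dominated convergence, as $L\to\infty$,

$$\log\Pi(L)=\int_1^\infty\frac{L^2\lfloor cQ(s)\rfloor}{s(s^2+L^2)}\,ds\le(c+o(1))\,Q(L)\int_0^\infty\frac{u^{\gamma-1}}{1+u^2}\,du .$$

Here any bounded range of $s$ contributes only $O(1)$. The last integral equals $\pi/(2\sin(\pi\gamma/2))<1/c$. In particular $S<\infty$. Since $Q(L)/\log L\to\infty$, there is $L_0$ with $\Omega(L)\le W(L)$ for $L\ge L_0$.

Fix $\eta>0$. Deleting initial terms of $(b_k)$ decreases $\Omega$, and deleting enough of them makes $\Omega\le1+\eta$ on $[0,L_0]$. For the remaining sequence, $\Omega\le(1+\eta)W$ everywhere, and $t_n\ge cI_n-O(1)$ by (3.4). Take $\eta$ small and $c$ close to its upper limit, and apply (3.5). □

When $\gamma=1$, no nonadaptive method has a better constant.

**Theorem 3.5** *Let $W$ be a weight with $W(0+)=1$ and $I_\infty(W)=\infty$ such that $\log W$ is regularly varying of index $1$. Then*

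$$\lim_{n\to\infty}\rho_n(W)\,I_n(W)=\pi .$$

*In particular, $\rho_n(W)\sim\pi/\log n$ for $W(L)=e^L$.*

*Proof* Theorem 3.4 gives the upper bound. Suppose that for some $0<\kappa<\pi$, inequality (2.1) can be achieved with $\rho=\kappa/I_n$ for infinitely many $n$. Let $q_n$ be the polynomials in (2.2), and put

$$F_n(\zeta)=q_n\Big(\frac{\pi\zeta}{2I_n}\Big).$$

Then $F_n(0)=0$ and $F_n'(0)=\pi/(2\kappa)>1/2$.

Let $N=n+1$ and $Q=\log W$. We have $N<Q(2\Lambda_N)\sim2Q(\Lambda_N)$ and $I_N\ge\int_1^{\Lambda_N}Q(s)s^{-2}ds$. So Lemma 2.2 gives $N/\Lambda_N=o(I_N)$. Also $I_N\sim I_n\to\infty$.

Fix $\delta,\theta\in(0,1)$. By Lemmas 2.3 and 2.4, uniformly for $\zeta$ in bounded sets,

$$\log|F_n(\zeta)|\le Q(\delta)+\frac{1+o(1)}{(1-\theta)^2}|\operatorname{Re}\zeta| .$$

A subsequence therefore converges locally uniformly to an entire function $F$. Letting $\delta,\theta\to0$ gives $|F(\zeta)|\le e^{|\operatorname{Re}\zeta|}$. On the right half-plane, (2.2) and $W(0+)=1$ give the stronger bound $|F|\le1$.

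Consequently $G(\zeta)=e^{\zeta/2}F(\zeta)$ satisfies $|G(\zeta)|\le e^{|\operatorname{Re}\zeta|/2}$ everywhere. But $G'(0)=F'(0)>1/2$, which contradicts Lemma 2.1(iii).

For $W(L)=e^L$ we have $I_n=1+\log n$. □

The parameters allowed by (1.3) do not reach the threshold of Theorem 3.2.

**Proposition 3.6** *Under (1.3), iteration (1.2) with $x_0=P_C0$ has $\log M(L)/L\to\infty$. This already holds for the problems $H=C=\mathbb R$, $Ax=\lambda(x-1)$, $0<\lambda\le L$.*

*Proof* Here $1-x_n$ is a polynomial in $\lambda$ of degree $n$ with leading coefficient $\pm\beta_1\cdots\beta_n$. By Lemma 2.1(ii),

$$M(L)\ge(L/4)^n\beta_1\cdots\beta_n . \tag{3.6}$$

Conditions (1.3) imply $\beta_n\to0$ and $|\beta_n-\beta_{n-1}|=o(\beta_n^2)$. Thus $1/\beta_n-1/\beta_{n-1}\to0$, and so $n\beta_n\to\infty$. For each $K>0$ there is then $c_K>0$ with
$$M(L)\ge c_K\sup_{n\ge0}\frac{(2KL)^n}{n!}\ge\frac{c_K}2e^{KL}. \qquad\square$$

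**Remark 3.1** The choice $\alpha_n=n^{-2/3}$, $\beta_n=n^{-1/2}$ satisfies (1.3). For it, (3.6) with $n=625$ gives $M(100)>10^{134}$.

**Remark 3.2** The lower bounds use $C=H$, so they do not exclude better estimates involving the diameter of a bounded set. They also do not cover methods, such as line searches, that keep measuring throughout the run. We have not determined the optimal constant for $\gamma>1$.

## 4 Applications

Two of the problems treated in [3] have a gradient structure. In both, $B$ is a bounded linear operator from $H$ to another Hilbert space, and solutions are assumed to exist.

**Problem 4.1** Find the minimum-norm minimizer over $C$ of $f(x)=\frac12\|Bx-w\|^2$, where $w$ is given.

**Problem 4.2** Given a closed convex set $D$, find the minimum-norm point of $C\cap B^{-1}(D)$. Here we take $f(x)=\frac12\|(I-P_D)Bx\|^2$.

In each case $f$ is convex and $A=\nabla f$ is $\|B\|^2$-Lipschitz. Let $\mathcal G_L\subset\mathcal P_L$ consist of the problems with $A=\nabla f|_C$, where $f:H\to\mathbb R$ is convex with $L$-Lipschitz gradient. In the next theorem, convergence and overshoot refer to these classes.

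**Theorem 4.1** *Let $W$ be a regular weight, and put $\widehat W(\omega)=W(\omega^2)$.*

(i) *A convergent nonadaptive method with overshoot $O(W(L))$ exists if and only if*
$$\int_1^\infty\frac{\log W(L)}{L^{3/2}}\,dL=\infty .$$
*Necessity also holds for eventually nonadaptive methods, and for either of Problems 4.1 and 4.2 alone.*

(ii) *Consider the numbers $\rho$ for which a nonadaptive method with $n$ evaluations guarantees $f(x)-f(x^*)\le\rho W(L)R^2$ on every $\mathcal G_L$. Their infimum is of exact order $I_n(\widehat W)^{-2}$, with constants depending only on $W$.*

*Proof* The weight $\widehat W$ is regular, and the integral in (i) equals $2I_\infty(\widehat W)$.

*Lower bounds.* On $H=C=L^2(\mu;\mathbb R)$, take $(Bx)(t)=tx(t)$, $w=B1$ and $D=\{w\}$. This is an instance of both problems. The outputs have the form $1-p_n(t^2)$, and a measure on $(0,\bar\omega]$ gives $L=\bar\omega^2$. The proof of Theorem 3.1, applied to the polynomials $p_n(-z^2)$, gives necessity in (i).

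For (ii), take $\mu=\delta_\omega$, and write the output as $1-p(\omega^2)$. The polynomial $q(z)=zp(-z^2)/\sqrt{2\rho}$ has degree at most $2n+1$ and satisfies $|q(i\omega)|\le\widehat W(|\omega|)$. Lemma 2.4 gives $\rho^{-1/2}=O(I_n(\widehat W))$.

*The method.* We use accelerated dual averaging [20, 21] with a growing quadratic term, as in [22]. Take $b_k$ from Lemma 2.5 for $\widehat W$, and put

$$c_n=b_{6n}/8,\qquad\tau_n=\sum_{k\le n}c_k,\qquad a_n=\tau_n^3-\tau_{n-1}^3,\qquad\theta_n=a_n/\tau_n^3 .$$

Then $a_n\le3\tau_n^2c_n$, and $\tau_n\le2\tau_{n-1}$ for $n\ge2$. Starting from $x_0=z_0=P_C0$, set

$$\begin{aligned}
y_n&=(1-\theta_n)x_{n-1}+\theta_nz_{n-1},\\
z_n&=P_C\Big[-\tau_n^{-1}\sum_{k\le n}a_k\nabla f(y_k)\Big],\\
x_n&=(1-\theta_n)x_{n-1}+\theta_nz_n .
\end{aligned}$$

Normalize $f(x^*)=0$, and let $\ell_k(z)=f(y_k)+\langle\nabla f(y_k),z-y_k\rangle$. The point $z_n$ minimizes $\psi_n(z)=\frac{\tau_n}2\|z\|^2+\sum_{k\le n}a_k\ell_k(z)$ over $C$. Since $\ell_k(x^*)\le0$, strong convexity gives

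$$2\psi_n(z_n)+\tau_n\|z_n-x^*\|^2\le\tau_nR^2, \tag{4.1}$$

$$\psi_n(z_n)\ge\psi_{n-1}(z_{n-1})+\frac{\tau_{n-1}}2\|z_n-z_{n-1}\|^2+\frac{c_n}2\|z_n\|^2+a_n\ell_n(z_n). \tag{4.2}$$

Convexity and smoothness of $f$ give

$$\tau_{n-1}^3f(x_{n-1})+a_n\ell_n(z_n)\ge\tau_n^3\ell_n(x_n)\ge\tau_n^3f(x_n)-\tfrac92Lc_n^2\tau_n\|z_n-z_{n-1}\|^2 .$$

Let $E_n=\sum_{k\le n}(9Lc_k^2\tau_k-\tau_{k-1})^+\|z_k-z_{k-1}\|^2$. By induction,

$$2\psi_n(z_n)\ge2\tau_n^3f(x_n)+\sum_{k\le n}c_k\|z_k\|^2-E_n. \tag{4.3}$$

Put $Z_0=R$ and $Z_n^2=R^2+\max_{1\le k\le n}E_k/\tau_k$. By (4.1) and (4.3), the points $z_k$ with $k\le n$ lie within $Z_n$ of $x^*$. The same then holds for their convex combinations. Moreover $f(x_n)\le Z_n^2/(2\tau_n^2)$.

*Growth of $Z_n$.* Write $Z=Z_{n-1}$, $\lambda=c_n\sqrt L$, $\Gamma=6\lambda+18\lambda^2$ and $g=\|\nabla f(y_n)-\nabla f(x^*)\|$. For $x\in C$, smooth convexity and the optimality of $x^*$ give $\|\nabla f(x)-\nabla f(x^*)\|^2\le2Lf(x)$.

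Hence $g\le\sqrt LZ/\tau_{n-1}+2L\theta_nZ$ for $n\ge2$, while $g\le LR$ for $n=1$. In both cases $a_ng\le\tau_n\Gamma Z$. Also

$$\ell_n(z_n)\ge\langle\nabla f(x^*),z_n-x^*\rangle-g\|z_n-y_n\|\ge-g\|z_n-y_n\| .$$

Combining this with (4.1), (4.2) and (4.3) at index $n-1$, we get

$$\|z_n-x^*\|^2\le Z^2+2\Gamma Z(\|z_n-x^*\|+Z).$$

So $\|z_n-x^*\|\le(1+2\Gamma)Z$, and therefore

$$Z_n^2\le\big(1+36\lambda^2(1+\Gamma)^2\big)Z_{n-1}^2 .$$

This factor is at most $(8\lambda)^6$ if $\lambda\ge1/5$, and at most $17$ otherwise. If $n\ge2$ and $\lambda\le1/5$, then $E_n=E_{n-1}$, so that $Z_n=Z_{n-1}$. By Lemma 2.5,

$$Z_n^2\le17R^2\prod_k\max\{1,b_{6k}\sqrt L\}^6\le17W(L)R^2 .$$

Since $\tau_n\ge\kappa_6I_n(\widehat W)/8$, this proves the overshoot bound and the upper bound in (ii).

*Convergence.* Suppose that $I_\infty(\widehat W)=\infty$, so that $\tau_n\to\infty$. The sequence $x_n$ is bounded and $f(x_n)\to0$. Its weak cluster points are therefore minimizers, and $\liminf\langle x^*,x_n-x^*\rangle\ge0$.

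The numbers $h_k=c_k/a_k=(\tau_k^2+\tau_k\tau_{k-1}+\tau_{k-1}^2)^{-1}$ decrease. Since $a_kz_k=\tau_k^3x_k-\tau_{k-1}^3x_{k-1}$, summation by parts gives

$$\bar z_n:=\frac1{\tau_n}\sum_{k\le n}c_kz_k=\frac1{\tau_n}\Big(\sum_{k<n}(h_k-h_{k+1})\tau_k^3x_k+h_n\tau_n^3x_n\Big).$$

This is a convex combination in which the coefficient of each fixed $x_k$ tends to zero. Hence $\liminf\langle x^*,\bar z_n-x^*\rangle\ge0$.

Using $\|z_k\|^2\ge R^2+2\langle x^*,z_k-x^*\rangle$ in (4.1) and (4.3), we obtain

$$\|z_n-x^*\|^2\le E_n/\tau_n-2\langle x^*,\bar z_n-x^*\rangle .$$

As $E_n$ is eventually constant, $z_n\to x^*$. So $x_n=\tau_n^{-3}\sum_{k\le n}a_kz_k\to x^*$. □

**Remark 4.1** For Problems 4.1 and 4.2, the methods of [3, Theorems 4.1 and 4.2] have worst-case overshoot eventually larger than $e^{K\|B\|^2}$ for every $K$, by Proposition 3.6. Theorem 4.1 reduces it to $O(e^{\|B\|/\log\|B\|})$ without knowledge of $\|B\|$. No convergent, eventually nonadaptive method achieves $O(e^{\|B\|/(\log\|B\|)^{1+\varepsilon}})$.

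**Remark 4.2** The examples in Theorem 3.1 have $C=H$, so $T=I-A$ is a $(1+L)$-Lipschitz pseudocontractive self-mapping. That lower bound therefore also applies to the minimum-norm fixed point problem of [3, Theorem 4.4].
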